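# Distributed Ranking with Gradient Communications: Minimax Rates for a Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2021) proved that Newton-Raphson communication lets distributed least squares ranking keep the full-sample learning rate on polynomially many machines. We determine how much such communication can achieve when $n$ of the $N$ inputs are available for Hessian computations, and the others are reached only through $l$ rounds of $w$ gradient-type messages. Assume their source condition of order $r\in(0,1]$ and put $\gamma=\frac{2r+1}{2r+2}$. The minimax error in the kernel norm, in the worst case over bounded kernels, has order

$$N^{-\frac{r}{2r+2}}+n^{-r}\Big(\frac{n}{\max\{w,\,n^{1-\gamma}\}}\Big)^{r\gamma^{l}}.$$

This holds for fixed $l\ge1$, $a>1$ and $\theta<1$, whenever $n$ is large, $2n\le N\le n^a$, $2\le w\le n^\theta$ and $w^{2r}\le n$. The lower bound allows gradients of any pairwise or listwise loss and unlimited computation. A path-following Newton-Raphson iteration attains it.

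## Introduction

Distributed kernel methods often start from local estimators and refine them by exchanging gradients (Lin, Wang, and Zhou 2020). Chen et al. (2021) developed this strategy for pairwise ranking under the name DLSRank-C. Suppose that $N$ observations are split equally among $m$ machines and that the target has regularity $r\in(0,1]$. They showed that $l$ iterations give the rate $N^{-r/(2r+2)}$ in the kernel norm provided that

$$m\le N^{\frac{rl}{(1+r)(1+l)}}. \tag{1}$$

Their proof bounds each local Hessian separately. It therefore gives the same guarantee when a single machine supplies the Hessian and the initial estimator, so the gain it certifies comes from the gradient messages. We ask how large this gain can be, over all ways of choosing and using such messages.

Earlier work does not settle this question. The analyses of kernel regression with communications give sufficient conditions on $m$ (Lin, Wang, and Zhou 2020; Yin et al. 2021; Meng, Mao, and Guo 2026). Upper bounds for methods with one Hessian appear in (Zhang and Xiao 2015; Jordan, Lee, and Yang 2019) and, for a pairwise loss, in (Zhang, Zhu, and Yang 2026). The round lower bounds of Arjevani and Shamir (2015) and Lee et al. (2015) concern optimization error and restrict iterates to prescribed spans. Braverman et al. (2020) allow arbitrary matrix-vector queries, but their algorithm has no sample from which to build a preconditioner. The closest model is that of Celentano, Montanari, and Wu (2020), who find the best error after a fixed number of multiplications by a design matrix and its transpose. They treat isotropic designs in proportional asymptotics, also without a preconditioning sample.

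In this paper, a global machine holds $n$ inputs and reaches the others through $l$ rounds of $w$ messages. We prove the rate displayed in the abstract, in the range stated there, with no logarithmic gap. We also obtain the matching rate for the excess ranking risk. For $n=N/m$ and any fixed $w\ge2$, the exponent in (1) can be raised to

$$\alpha_l=\frac{\gamma(1-\gamma^l)}{1-\gamma^{l+1}},\qquad \gamma=\frac{2r+1}{2r+2}, \tag{2}$$

and no further. Two rounds already admit more machines than (1) admits for any $l$. Changing the loss, using pairs across machines, revealing all labels, or sending up to $n^{1/(2r+2)}$ messages per round cannot improve (2). Methods that average the Hessians of all machines have $n=N$ in our model and are not limited by (2); see Remark 3.

The lower bound uses a Gaussian design whose coordinate blocks form a chain of rapidly growing dimensions. The links are too weak to be learned from $n$ observations, and each round resolves only one of them. Chain constructions go back to Nemirovsky and Yudin (1983), and we condition on adaptive Gaussian measurements as in (Bayati and Montanari 2011). What makes our construction work is that each link, given the others, stays exactly Gaussian after the $n$ observations are seen. The algorithm combines three known devices: a decreasing regularization parameter (Marteau-Ferey, Bach, and Rudi 2019), a fresh Hessian sample in each step (Pilanci and Wainwright 2016), and extrapolation of Tikhonov solutions (Hämarik, Palm, and Raus 2007).

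## Distributed Ranking with Gradient Communication

This section defines the learning problem, the protocols and the algorithm.

### Least Squares Ranking

Let $\mathcal X\subset\mathbb R^p$ be compact, and let $K$ be a Mercer kernel with $K(\mathbf x,\mathbf x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. The observations $D=\{(\mathbf x_i,y_i)\}_{i=1}^N$ are independent with law $\rho$ on $\mathcal X\times[-1,1]$. The ranking risk is

$$\mathcal E(f)=\mathbb E\big(y-y'-f(\mathbf x)+f(\mathbf x')\big)^2 .$$

The ranking operator of Chen (2012) is $Lf=\mathbb E\,f(\mathbf x)(K_{\mathbf x}-K_{\mathbf x'})$. It is the covariance operator of $K_{\mathbf x}$, so $\operatorname{tr}L\le1$.

Let $\mathcal P_r$ be the class of all problems $(\mathcal X,K,\rho)$, in any dimension, whose regression function is $f_\rho=L^rg$ with $\|g\|_K\le1$. These are the assumptions of Chen et al. (2021), with constants normalized. For $f\in\mathcal H_K$,

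$$\mathcal E(f)-\mathcal E(f_\rho)=2\|L^{1/2}(f-f_\rho)\|_K^2. \tag{3}$$

### Gradient Protocols

Write $S_Df=(f(\mathbf x_i))_{i\le N}$ and $S_D^T\mathbf c=N^{-1}\sum_ic_iK_{\mathbf x_i}$.

**Definition 1** *In an $(n,w,l)$-protocol, the global machine knows $K$, the inputs $\mathbf x_1,\dots,\mathbf x_n$, and all $N$ labels. Each of $l$ rounds has two stages.*

1. *It chooses at most $w$ functions $f\in\mathcal H_K$, and then receives the vectors $S_Df$.*
2. *It chooses at most $w$ vectors $\mathbf c\in\mathbb R^N$, and then receives the functions $S_D^T\mathbf c$.*

*Finally it outputs $\hat f\in\mathcal H_K$. Every choice is an arbitrary measurable function of the information received so far and an independent random seed.*

The gradient of any differentiable empirical risk $\Phi(S_Df,y_1,\dots,y_N)$ is $\sum_i(\partial_i\Phi)K_{\mathbf x_i}$. One round can therefore deliver $w$ gradients of arbitrary pointwise, pairwise or listwise losses. This includes the pooled least squares ranking gradient and every weighted average of local ones. In particular, DLSRank-C with one machine supplying the Hessian and the initial estimator is an $(N/m,1,l)$-protocol.

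For $w\le n$ and $k=0,\dots,l$, define

$$q_0=\max\{w,n^{1-\gamma}\},\qquad q_k=n\,(q_0/n)^{\gamma^k},\qquad \lambda_k=\max\{q_k^{-1},N^{-(1-\gamma)}\}.$$

The rate in the abstract is $\lambda_l^r$ up to a factor of two. The sequence $q_k$ is nondecreasing and at most $n$. Since $1-\gamma=1/(2r+2)$,

$$q_0^{2r+2}\ge n,\qquad q_k^{2r+2}=n\,q_{k-1}^{2r+1}\quad(k\ge1). \tag{4}$$

If $w\le n^\theta$ with $\theta<1$ and $l$ is fixed, then $n/q_l$ and each $q_k/q_{k-1}$ are at least a positive power of $n$.

### Path-Following Ranking (DLSRank-P)

For a pair of observations, put $\phi=(K_{\mathbf x}-K_{\mathbf x'})/\sqrt2$ and $\tau=(y-y')/\sqrt2$. Then

$$\|\phi\|_K^2\le2,\qquad\tau^2\le2,\qquad\mathbb E\,\phi\otimes\phi=L,\qquad\mathbb E\,\tau\phi=Lf_\rho .$$

For a set $B$ of disjoint pairs, let $L_B$ and $b_B$ be the averages of $\phi\otimes\phi$ and $\tau\phi$ over $B$.

Assume $N\ge2n$, $w\ge2$ and $l\ge1$. From the first $n$ observations, form disjoint sets $B_0,\dots,B_l$ of $\lfloor n/(2l+2)\rfloor$ pairs each, using no observation twice. From the other observations, fix a set $Q$ of at least $N/6$ disjoint pairs. The gradient

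$$G_\lambda(u)=(L_Q+\lambda)u-b_Q$$

costs one message in each stage. The algorithm maintains two functions $h_{k,1},h_{k,2}$, for the parameters $\lambda_k$ and $2\lambda_k$.

*Step 1 (Initialization).* If $w\le n^{1-\gamma}$, set $h_{0,i}=(L_{B_0}+i\lambda_0)^{-1}b_{B_0}$ for $i=1,2$.

Otherwise, let $V$ be the span of the eigenfunctions of $L_{B_0}$ with eigenvalues above $4\lambda_0$. As $\operatorname{tr}L_{B_0}\le2$, we have $\dim V<1/(2\lambda_0)\le w/2$. Use the first round to obtain $b_Q$ and the image of a basis of $V$ under $L_Q$. Let $h_{0,i}$ minimize $\langle u,(L_Q+i\lambda_0)u\rangle_K-2\langle b_Q,u\rangle_K$ over $u\in V$.

*Step 2 (Prediction and correction).* For $k=1,\dots,l$ and $i=1,2$, take $\lambda=i\lambda_k$ and set

$$u_{k,i}=\Big(2-\frac{\lambda}{\lambda_{k-1}}\Big)h_{k-1,1}+\Big(\frac{\lambda}{\lambda_{k-1}}-1\Big)h_{k-1,2},$$

$$h_{k,i}=u_{k,i}-(L_{B_k}+\lambda)^{-1}G_\lambda(u_{k,i}). \tag{5}$$

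*Step 3 (Output).* Return $\hat f=2h_{l,1}-h_{l,2}$.

In the second case of Step 1, the functions $u_{1,i}$ lie in $V$, so their gradients are already known by linearity. Thus DLSRank-P is an $(n,w,l)$-protocol in both cases.

## Approximation Analysis

We now bound the error of DLSRank-P in probability. Put

$$f_\lambda=(L+\lambda)^{-1}Lf_\rho,\qquad f_0=f_\rho,\qquad\|u\|_\lambda=\|(L+\lambda)^{1/2}u\|_K,\qquad t=\log(2/\delta).$$

**Lemma 1** *There is an absolute constant $C$ with the following property. Let $B$ consist of $s$ disjoint pairs, let $1/s\le\lambda\le1$ and $0<\delta<1$, and let $u$ be independent of $B$. Each statement below holds with confidence $1-\delta$.*

*(a) $\|(L_B-L)u\|_K\le Ct\|u\|_\lambda/\sqrt s$.*

*(b) $\|(L_B+\lambda)f_\lambda-b_B\|_K\le Ct/\sqrt s$.*

*(c) $\|L_B-L\|\le Ct/\sqrt s$.*

*(d) $\frac12(L+\lambda)\preceq L_B+\lambda\preceq\frac32(L+\lambda)$, provided that $\lambda s\ge C\log\frac2{\lambda\delta}$.*

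**Proof:** Let $\xi$ be a Hilbert space valued variable with $\|\xi\|\le M$. By Lemma 2 of Smale and Zhou (2007), the mean of $s$ independent copies is within $2Mt/s+(2t\,\mathbb E\|\xi\|^2/s)^{1/2}$ of $\mathbb E\xi$ with confidence $1-\delta$.

For (a), take $\xi=\langle\phi,u\rangle_K\phi$. Here $M\le2\|u\|_\lambda/\sqrt\lambda$ and $\mathbb E\|\xi\|^2\le2\|u\|_\lambda^2$. For (b), take $\xi=(\langle\phi,f_\lambda\rangle_K-\tau)\phi$, which has norm at most $4$ and mean $-\lambda f_\lambda$. For (c), take $\xi=\phi\otimes\phi$ with the Hilbert-Schmidt norm.

For (d), we use the following case of Proposition 8 in (Rudi, Camoriano, and Rosasco 2015). Let $\|v\|^2\le3$ and $H=\mathbb E\,v\otimes v$, let $H_s$ be the empirical version from $s$ copies, and let $0<\lambda\le\|H\|$. Then, with confidence $1-\delta$ and an absolute constant $C'$,

$$\|(H+\lambda)^{-1/2}(H_s-H)(H+\lambda)^{-1/2}\|\le C'(\epsilon+\sqrt\epsilon),\qquad\epsilon=\frac1{\lambda s}\log\frac{24}{\lambda\delta}.$$

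Apply this to $\phi$ with an independent random sign appended as an extra coordinate, so that $\|H\|=1$. Restricting to $\mathcal H_K$ gives (d). □

The next lemma controls the prediction step.

**Lemma 2** *For $\mu>0$ and $0\le\lambda\le2\mu$,*

$$\|f_\lambda-(2-\lambda/\mu)f_\mu-(\lambda/\mu-1)f_{2\mu}\|_\mu\le2\mu^{r+1/2}.$$

**Proof:** On an eigenspace of $L$ with eigenvalue $\sigma>0$, the function inside the norm is $f_\rho$ multiplied by

$$\frac{(\lambda-\mu)(\lambda-2\mu)\,\sigma}{(\sigma+\lambda)(\sigma+\mu)(\sigma+2\mu)}.$$

This factor has modulus at most $2\mu^2/(\sigma+\mu)^2$. Since $f_\rho=L^rg$, the norm is at most $\sup_{\sigma>0}2\mu^2(\sigma+\mu)^{r-3/2}\le2\mu^{r+1/2}$. □

**Theorem 1** *Fix $r\in(0,1]$, $l\ge1$ and $\theta\in(0,1)$. There are $C$ and $n_0$, depending only on these, such that the following holds. Let $n\ge n_0$, $N\ge2n$, $2\le w\le n^\theta$ and $w^{2r}\le n$. For every problem in $\mathcal P_r$ and every $\delta\in[1/n,1)$, DLSRank-P satisfies*

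$$\|\hat f-f_\rho\|_K\le C(\log(2/\delta))^{l+1}\lambda_l^r,\qquad\mathcal E(\hat f)-\mathcal E(f_\rho)\le C(\log(2/\delta))^{2l+2}\lambda_l^{2r+1}$$

*with confidence at least $1-\delta$.*

**Proof:** We use Lemma 1 a number of times that depends only on $l$, so a union bound changes only the constants. Its conditions hold for large $n$, because $n\lambda_l\ge n/q_l$ is at least a positive power of $n$. The parameters satisfy

$$N^{-1/2}\le\lambda_k^{r+1}\quad(k\ge0),\qquad n^{-1/2}\lambda_{k-1}^{r+1/2}\le\lambda_k^{r+1}\quad(k\ge1). \tag{6}$$

The second inequality follows from (4) if $\lambda_{k-1}=1/q_{k-1}$. Otherwise $\lambda_k=\lambda_{k-1}$, and it follows from $n\lambda_k\ge1$. Define

$$\Delta_k=\lambda_k^{-r-1/2}\max_{i=1,2}\|h_{k,i}-f_{i\lambda_k}\|_{\lambda_k}.$$

We first show that $\Delta_0\le Ct$. Let $\lambda=i\lambda_0$. If $w\le n^{1-\gamma}$, then $n^{-1/2}=\lambda_0^{r+1}$, and parts (b) and (d) give

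$$\|h_{0,i}-f_\lambda\|_\lambda\le\sqrt{2/\lambda}\,\|(L_{B_0}+\lambda)f_\lambda-b_{B_0}\|_K\le Ct\lambda_0^{r+1/2}.$$

Now let $w>n^{1-\gamma}$, and let $v$ be the component of $f_\lambda$ orthogonal to $V$ in $\mathcal H_K$. The function $h_{0,i}$ is the projection of $(L_Q+\lambda)^{-1}b_Q$ onto $V$ for the inner product defined by $L_Q+\lambda$. Parts (b) and (d), applied to $Q$, therefore give

$$\|h_{0,i}-f_\lambda\|_\lambda\le Ct(\lambda N)^{-1/2}+C\|v\|_\lambda .$$

By (6), the first term is at most $Ct\lambda_0^{r+1/2}$. On $V^\perp$ we have $L_{B_0}+\lambda\preceq6\lambda_0$, so part (d) gives $\|v\|_\lambda^2\le12\lambda_0\|v\|_K^2$.

To bound $\|v\|_K$, put $u=(L+\lambda)^{-1}f_\lambda$. The source condition gives $\|u\|_K\le\lambda^{r-1}$ and $\|u\|_\lambda\le\max\{\lambda^{r-1/2},1\}$. Write $f_\lambda=(L_{B_0}+\lambda)u+(L-L_{B_0})u$ and project onto $V^\perp$. By part (a),

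$$\|v\|_K\le6\lambda_0\lambda^{r-1}+Ctn^{-1/2}\max\{\lambda^{r-1/2},1\}\le Ct\lambda_0^r .$$

The last step uses $\lambda_0\ge1/w$, $w\le n$ and $w^{2r}\le n$. Hence $\Delta_0\le Ct$ in both cases.

Next let $k\ge1$, $\lambda=i\lambda_k$ and $e=u_{k,i}-f_\lambda$. The two prediction coefficients have moduli summing to at most $3$, so Lemma 2 gives

$$\|e\|_{\lambda_{k-1}}\le(3\Delta_{k-1}+2)\lambda_{k-1}^{r+1/2},\qquad\|e\|_K\le3\Delta_{k-1}+2.$$

From (5),

$$(L_{B_k}+\lambda)(h_{k,i}-f_\lambda)=(L_{B_k}-L)e+(L-L_Q)e-G_\lambda(f_\lambda).$$

The function $e$ is independent of $B_k$. Bound the three terms by parts (a), (c) and (b), respectively, and apply (6). The right side then has $K$-norm at most $Ct(\Delta_{k-1}+1)\lambda_k^{r+1}$. Part (d) yields $\Delta_k\le Ct(\Delta_{k-1}+1)$, and so $\Delta_l\le Ct^{l+1}$.

Finally, Lemma 2 with $\lambda=0$ gives $\|\hat f-f_\rho\|_{\lambda_l}\le(3\Delta_l+2)\lambda_l^{r+1/2}$. Together with (3), this proves both bounds. □

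**Remark 1** *The other machines may be very small. If each holds at least two observations, $Q$ can be formed from pairs inside machines. They then send only local least squares gradients, and do not transmit their labels separately.*

## Lower Bound Analysis

We now show that no protocol has a better rate. Fix $r\in(0,1]$, $l\ge0$, $\theta\in(0,1)$ and $a\ge1$, and let $n\le N\le n^a$ and $0\le w\le n^\theta$. The constants $c,C>0$ and all $o(1)$ bounds, taken as $n\to\infty$, depend only on $r,l,\theta,a$. We write $|\cdot|$ for the Euclidean norm.

### A Gaussian Chain

Set $d_{-1}=e_{-1}=1$ and, for $0\le k\le l$,

$$d_k=\lceil8(l+1)q_k\rceil,\qquad\mu_k=\frac1{4(l+1)d_k},\qquad e_k=q_k^{-r-1/2}.$$

Let $s_0=q_0^{-r-1}$, and let $s_k=n^{-1/2}$ for $k\ge1$. By (4),

$$s_k^2\le1/n,\qquad s_k\sqrt{q_k}\,e_{k-1}=e_k. \tag{7}$$

Let $A_k\in\mathbb R^{d_k\times d_{k-1}}$, $0\le k\le l$, be independent matrices with independent $\mathcal N(0,s_k^2)$ entries. Write $A=(A_0,\dots,A_l)$. For a standard Gaussian vector $\xi=(\xi_{-1},\dots,\xi_l)$ with blocks $\xi_k\in\mathbb R^{d_k}$, define $z=T\xi$ by

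$$z_{-1}=\xi_{-1},\qquad z_k=\xi_k+A_k\xi_{k-1}\quad(0\le k\le l).$$

The input is $\mathbf x=\Gamma^{1/2}(z_0,\dots,z_l)\in\mathbb R^p$, where $p=\sum_{k\ge0}d_k$ and $\Gamma=\operatorname{diag}(\mu_kI_{d_k})$.

The label is obtained from $\xi_{-1}$. Let $H_j$ be the orthonormal Hermite polynomials and put $J=\lceil4a\rceil$. Choose $\psi:\mathbb R\to[-1,1]$ whose Hermite coefficients of orders $0,2,3,\dots,J$ vanish and whose coefficient of order one is $c_\psi>0$. The Gram matrix of $H_0,\dots,H_J$ for the Gaussian weight on $[-1,1]$ is invertible. Hence, for every sufficiently small $c_\psi$, some polynomial multiplied by the indicator of $[-1,1]$ has these properties. Given $\xi$, draw $y\in\{-1,1\}$ with mean $\psi(\xi_{-1})$. Denote the law of $(\mathbf x,y)$ by $\tilde\rho_A$.

The vectors that a protocol must find in turn are

$$\eta_k=-A_k\eta_{k-1}\quad(0\le k\le l),\qquad\text{where }\eta_{-1}=-1.$$

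Write $\eta=(\eta_0,\dots,\eta_l)$, and let $\Omega$ be the event that $\|A_k\|\le3s_k\sqrt{d_k}$ for all $k$. An $i\times j$ standard Gaussian matrix has norm above $\sqrt i+\sqrt j+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Thus $\mathbb P(\Omega)=1-o(1)$. On $\Omega$, (7) gives

$$\|A_k\|\le Ce_k/e_{k-1}=o(1),\qquad|\eta_k|\le Ce_k. \tag{8}$$

The next lemma replaces $\tilde\rho_A$ by a law that satisfies all the assumptions exactly. We use the linear kernel on the unit ball of $\mathbb R^p$ and identify $\mathcal H_K$ with $\mathbb R^p$.

**Lemma 3** *Let $c_\psi$ be a sufficiently small constant and let $n$ be large. For each $A\in\Omega$ there is a law $\rho_A$ in $\mathcal P_r$, with labels $\pm1$, such that:*

*(a) the total variation distance between $\rho_A^{\otimes N}$ and $\tilde\rho_A^{\otimes N}$ is $o(1)$;*

*(b) its ranking operator satisfies $L\succeq\Gamma/5$;*

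*(c) the last block of its regression function is $c_A\mu_l^{-1/2}\eta_l$, for a scalar $c_A\ge c_\psi/2$.*

**Proof:** Let $U$ be $T$ with its first row and column removed. Since $U\eta=(A_0,0,\dots,0)$,

$$U^{-1}\Gamma^{-1/2}\mathbf x=(\xi_0,\dots,\xi_l)+\xi_{-1}\eta .$$

Gaussian regression gives $\mathbb E[\xi_{-1}\mid\mathbf x]=\langle\beta,\mathbf x\rangle$, where

$$\beta=\frac{\Gamma^{-1/2}\pi}{1+|\eta|^2},\qquad\pi=U^{-T}\eta .$$

Here $\pi_l=\eta_l$ and $\pi_k=\eta_k-A_{k+1}^T\pi_{k+1}$. By (8), $|\pi_k|\le Ce_k$, and therefore $|\beta_k|\le Cq_k^{-r}$.

The covariance of $\mathbf x$ is $\Sigma=\Gamma^{1/2}W\Gamma^{1/2}$. The matrix $W$ is block tridiagonal, with $W_{kk}=I+A_kA_k^T$ and $W_{k,k-1}=A_k$. By (8), $W\succeq I/4$. Write $\Sigma=\Gamma(I+E)$, where $I+E=\Gamma^{-1/2}W\Gamma^{1/2}$. The diagonal and superdiagonal blocks of $E$ are $o(1)$. So are the subdiagonal blocks, because

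$$\|A_k\|\sqrt{\mu_{k-1}/\mu_k}\le C\frac{e_k\sqrt{q_k}}{e_{k-1}\sqrt{q_{k-1}}}=C\Big(\frac{q_{k-1}}{q_k}\Big)^r=o(1).$$

If $|\mathbf x|>1$, then $|z_k|^2>4d_k$ for some $k\ge0$. Since $W_{kk}\preceq\frac54I$, this has probability at most $Ce^{-cd_0}$. Let the input marginal of $\rho_A$ be the law of $\mathbf x$ conditioned on $|\mathbf x|\le1$. It is symmetric, and $\mathbb E|\mathbf x|^4\le3(\operatorname{tr}\Sigma)^2\le3$. The Cauchy-Schwarz inequality thus gives $\|L-\Sigma\|\le Ce^{-cd_0}$. As $d_0\ge n^{1-\gamma}$ and $\mu_l\ge c/n$, we obtain (b), and also $L=\Gamma(I+E')$ with $\|E'\|\le1/2$.

For $v$ supported on block $k$, it follows that $|L^{-1}v|\le2|v|/\mu_k$. Hölder's inequality gives $|L^{-r}v|\le|v|^{1-r}|L^{-1}v|^r$. Summing over blocks,

$$|L^{-r}\beta|\le\sum_{k=0}^l(2/\mu_k)^r|\beta_k|\le C .$$

Take $c_\psi\le1/C$ and $f_\rho=c_\psi\beta$. Then $\|L^{-r}f_\rho\|_K\le1$, and hence $|f_\rho(\mathbf x)|\le1$ on the ball. Under $\rho_A$, let $y=\pm1$ have conditional mean $f_\rho(\mathbf x)$. This law belongs to $\mathcal P_r$, and (c) holds with $c_A=c_\psi/(1+|\eta|^2)$.

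It remains to prove (a). Under $\tilde\rho_A$, the variable $\langle\beta,\mathbf x\rangle$ has standard deviation $\varrho\le|\eta|\le Ce_0\le Cn^{-1/4}$. For $\varrho>0$, Mehler's formula gives

$$\mathbb E[H_j(\xi_{-1})\mid\mathbf x]=\varrho^jH_j(\langle\beta,\mathbf x\rangle/\varrho).$$

By the choice of $\psi$, the difference $\mathbb E[y\mid\mathbf x]-c_\psi\langle\beta,\mathbf x\rangle$ has $L^2$ norm at most $\varrho^{J+1}\le Cn^{-a-1/4}$. For $\varrho=0$ this difference vanishes. The total variation distance for one observation is therefore at most $Ce^{-cd_0}+Cn^{-a-1/4}$. Multiplying by $N\le n^a$ proves (a). □

### One Link per Round

Draw $A$ as above, and run a protocol on $N$ observations from $\tilde\rho_A$, generated by $\xi^{(1)},\dots,\xi^{(N)}$. Extend its decision rules arbitrarily to inputs outside the ball.

We give the protocol extra information. It receives $z^{(i)}=T\xi^{(i)}$ for $i\le n$. Its seed is enlarged to contain $\xi^{(i)}$ for $i>n$ and the auxiliary randomness used to draw the labels. The enlarged seed is independent of $(A,z^{(1)},\dots,z^{(n)})$, and all labels can be computed from this information.

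For $i>n$ and $f=(f_0,\dots,f_l)\in\mathbb R^p$,

$$f(\mathbf x_i)=\sum_{k=0}^l\sqrt{\mu_k}\big(\langle f_k,\xi^{(i)}_k\rangle+\langle A_k^Tf_k,\xi^{(i)}_{k-1}\rangle\big).$$

So $S_Df$ is determined by one *left product* $A_k^Tf_k$ for each $k$. Likewise, $S_D^T\mathbf c$ is determined by one *right product* $A_k\sum_{i>n}c_i\xi^{(i)}_{k-1}$ for each $k$. We reveal these products. Each round now consists of at most $w$ left products with each $A_k$, followed by at most $w$ right products with each $A_k$.

For $k<l$, let $\mathcal F_k$ be the information available just before the right products of round $k+1$ are returned. The vectors submitted for those products are $\mathcal F_k$-measurable. Let $\mathcal F_l$ be the final information.

**Lemma 4** *For $0\le k\le l$ and every $\mathcal F_k$-measurable subspace $S\subset\mathbb R^{d_k}$ of dimension at most $lw+1$,*

$$\mathbb P\{\operatorname{dist}(\eta_k,S)\ge ce_k\}=1-o(1).$$

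**Proof:** We use induction on $k$. Let $R\subset\mathbb R^{d_{k-1}}$ be the span of the vectors submitted for right products with $A_k$ in rounds $1,\dots,k$. Let $\omega$ be the component of $\eta_{k-1}$ orthogonal to $R$. For $k=0$ we have $|\omega|=1$. For $k\ge1$, the space $R$ is $\mathcal F_{k-1}$-measurable and has dimension at most $lw$, so the induction hypothesis applies. In either case,

$$\mathbb P\{|\omega|\ge ce_{k-1}\}=1-o(1). \tag{9}$$

First condition on the seed, on $z^{(1)},\dots,z^{(n)}$, and on all $A_j$ with $j\ne k$. Since $\det T=1$, the conditional density of $A_k$ is proportional to

$$\exp\Big(-\frac{\|A_k\|_F^2}{2s_k^2}-\frac12\sum_{i\le n}|T^{-1}z^{(i)}|^2\Big).$$

The blocks of $T^{-1}z^{(i)}$ with index below $k$ do not involve $A_k$. In particular, $\xi^{(i)}_{k-1}$ is fixed by the conditioning. The remaining blocks are

$$U_k^{-1}\big(z_k^{(i)}-A_k\xi_{k-1}^{(i)},\,z_{k+1}^{(i)},\dots,z_l^{(i)}\big),$$

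where $U_k$ is the principal submatrix of $T$ on blocks $k,\dots,l$. It involves only $A_{k+1},\dots,A_l$. Thus $T^{-1}z^{(i)}$ is affine in $A_k$, and the conditional law of $A_k$ is Gaussian. Its precision is the quadratic form

$$X\mapsto s_k^{-2}\|X\|_F^2+\sum_{i\le n}\big|U_k^{-1}(X\xi_{k-1}^{(i)},0,\dots,0)\big|^2 .$$

With probability $1-o(1)$, we have $\|U_k^{-1}\|\le2$, and the matrix with columns $\xi^{(1)}_{k-1},\dots,\xi^{(n)}_{k-1}$ has norm at most $3\sqrt n$. This event is determined by the variables on which we have conditioned. On it, (7) shows that the precision is at most

$$(s_k^{-2}+36n)\|X\|_F^2\le37s_k^{-2}\|X\|_F^2 .$$

Now condition also on $\mathcal F_k$. Under the first conditioning, each query to $A_k$ is a function of the earlier answers from $A_k$. These answers are therefore adaptively chosen linear measurements of a Gaussian matrix. Conditioning on them one at a time restricts its density to the affine space consistent with them.

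Let $\Lambda\subset\mathbb R^{d_k}$ be the span of the vectors used so far in left products with $A_k$. The direction space of that affine space is

$$\{X:\ Xv=0\text{ for }v\in R,\quad X^Tv=0\text{ for }v\in\Lambda\},$$

and its orthogonal projector is $X\mapsto P_{\Lambda^\perp}XP_{R^\perp}$. The conditional covariance of $A_k$ is at least $s_k^2/37$ times this projector. Since $\eta_{k-1}$ is fixed, $\eta_k=-A_k\eta_{k-1}$ is conditionally Gaussian, with covariance at least

$$\nu^2P_{\Lambda^\perp},\qquad\nu^2=s_k^2|\omega|^2/37 .$$

The space $(\Lambda+S)^\perp$ is also fixed, and its dimension is at least $d_k-2lw-1\ge3d_k/4$. The projection of $\eta_k$ onto it is distributed as $\nu$ times a standard Gaussian vector, plus an independent vector. A ball of given radius has the largest standard Gaussian measure when centered at the origin. Hence the conditional probability that $\operatorname{dist}(\eta_k,S)^2<\nu^2d_k/2$ is at most

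$$\mathbb P\{\chi^2_{\lceil3d_k/4\rceil}\le d_k/2\}=o(1).$$

By (9) and (7), we conclude that $\operatorname{dist}(\eta_k,S)\ge cs_k\sqrt{q_k}\,e_{k-1}=ce_k$ with probability $1-o(1)$. □

**Theorem 2** *Fix $r\in(0,1]$, $l\ge0$, $\theta\in(0,1)$ and $a\ge1$. Let $n\le N\le n^a$ and $0\le w\le n^\theta$. There is a dimension $p$, depending on $n,N,w,l,r$, such that the following holds for the linear kernel on the unit ball of $\mathbb R^p$. For every $(n,w,l)$-protocol there is a law $\rho$ in $\mathcal P_r$, with labels $\pm1$, under which*

$$\|\hat f-f_\rho\|_K\ge c\lambda_l^r,\qquad\mathcal E(\hat f)-\mathcal E(f_\rho)\ge c\lambda_l^{2r+1}$$

*with probability $1-o(1)$ as $n\to\infty$. The constant $c>0$ and the $o(1)$ bound depend only on $r,l,\theta,a$.*

**Proof:** Suppose first that $\lambda_l=1/q_l$. Apply Lemma 4 with $k=l$, taking $S$ to be the span of the last block $\hat f_l$ of the output. Averaging over $A$ gives a fixed $A\in\Omega$ for which $\operatorname{dist}(\eta_l,S)\ge ce_l$ with probability $1-o(1)$ under $\tilde\rho_A$. By Lemma 3(a), the same holds under $\rho_A$. On this event, Lemma 3(c) gives

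$$\|\hat f-f_\rho\|_K\ge|\hat f_l-c_A\mu_l^{-1/2}\eta_l|\ge c\mu_l^{-1/2}e_l\ge cq_l^{-r}.$$

By (3) and Lemma 3(b), the excess risk is at least

$$\tfrac25\mu_l|\hat f_l-c_A\mu_l^{-1/2}\eta_l|^2\ge ce_l^2=cq_l^{-2r-1}.$$

Otherwise $\lambda_l=N^{-(1-\gamma)}$. The output of any protocol is a function of $D$ and the seed, so it is the output of an $(N,0,0)$-protocol. The case just proved, applied with these parameters, has $q_0=N^{1-\gamma}$ and gives the claim. □

### The Number of Machines

Take $n$ to be the size of one of about $N^\alpha$ equal machines. Say that the full-sample rate is *attainable* if, for some constant $C$ and all large $N$, a protocol achieves $\|\hat f-f_\rho\|_K\le CN^{-r/(2r+2)}$ with confidence $3/4$ on every problem in $\mathcal P_r$.

**Corollary 1** *Fix $r\in(0,1]$, $l\ge1$ and $\alpha\in(0,1)$. Let $n=\lfloor N^{1-\alpha}\rfloor$ and $2\le w\le n^{1/(2r+2)}$. The full-sample rate is attainable by $(n,w,l)$-protocols if and only if $\alpha\le\alpha_l$, where $\alpha_l$ is given by (2).*

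**Proof:** Both theorems apply, and $q_l=n^{1-\gamma^{l+1}}$. Thus $\lambda_l=\mathcal O(N^{-(1-\gamma)})$ exactly when $(1-\alpha)(1-\gamma^{l+1})\ge1-\gamma$. This is the inequality $\alpha\le\alpha_l$. □

| | $l=1$ | $l=2$ | $l=3$ | Limit in $l$ |
|---|---|---|---|---|
| $r=1/2$, condition (1) | 1/6 | 2/9 | 1/4 | 1/3 |
| $r=1/2$, Corollary 1 | 2/5 | 10/19 | 38/65 | 2/3 |
| $r=1$, condition (1) | 1/4 | 1/3 | 3/8 | 1/2 |
| $r=1$, Corollary 1 | 3/7 | 21/37 | 111/175 | 3/4 |

Table 1: Exponents for the admissible number of machines when one machine supplies the Hessians.

**Remark 2** *Since $\gamma^3<1/2$, we have $\alpha_2>2\gamma-1=r/(1+r)$, which is the limit of the exponent in (1). The first term of the minimax rate is the full-sample rate familiar from regression (Blanchard and Mücke 2018). The second term is the cost of communication. It is independent of $w$ up to $n^{1/(2r+2)}$. Beyond that point, within the range of Theorem 1, it decreases only as $w^{-r\gamma^l}$.*

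**Remark 3** *Corollary 1 does not bound methods that use the Hessians of all machines, including the original DLSRank-C. It shows that any guarantee beyond (2) must use something that a single local Hessian cannot provide. Such gains are known for regression on equal machines. In our notation, for $r\le1/2$ and the $L^2$ error, plain averaging admits every exponent below $\gamma$ in expectation (Lin and Cevher 2020; Lin, Wang, and Zhou 2020). In probability, the latter paper obtains the exponent $\gamma(l+1)/(l+2)$ after $l$ iterations, which is below $\alpha_l$ for all $l\ge2$. Those results require every machine to be large, whereas Theorem 1 requires only one.*

## Conclusion

For each fixed number of rounds, we found the minimax rate of least squares ranking from $n$ accessible inputs and gradient-type messages. The upper and lower bounds agree up to constants when $2n\le N\le n^a$, $2\le w\le n^\theta$ and $w^{2r}\le n$. The result is a worst case over kernels, and the dimension of the hard problem grows with the sample size. We have not determined the rate for a growing number of rounds, or for $w>n^{1/(2r)}$ when $r>1/2$.
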